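# The Memory Needed for a Sequential Dutch Draw: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dutch Draw is the optimal input-independent baseline for binary classification. It labels exactly $k$ of the $M$ test samples positive, which is easy when all samples are labeled together. We ask how much memory is needed to reach this baseline when they are labeled one at a time. We prove that $s$ internal states suffice for every positional-invariant measure if and only if $M<s(s+1)$. If a fraction $\varepsilon\le 1/2$ of the baseline may be lost, the required number of states has order $\min\{\sqrt M,(M\log(1/\varepsilon))^{1/3}\}$. With $s\le M^{1/3}$ states, the fraction of the baseline that can be guaranteed has order $s^{3/2}/\sqrt M$. The lower bounds rest on a new anti-concentration inequality: an $s$-state Markov chain emits exactly $k\le M/(2s)$ ones in $M$ steps with probability $O(s/\sqrt k)$. This inequality requires no mixing assumption and is sharp up to a universal constant.

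## 1 Introduction

A baseline tells us what score can be obtained without learning anything. Van de Bijl et al. (2022) proposed the *Dutch Draw* for this purpose. It marks a uniformly random subset of the test set as positive, with the size of the subset tuned to the performance measure. Pries et al. (2023) proved that no classifier that ignores the features does better on a shuffled test set, provided that the measure does not depend on the order of the samples.

In their discussion, Pries et al. point to a possibly unfair advantage. The Dutch Draw labels the whole test set at once and therefore controls its number of positive predictions. A classifier that handles one sample at a time needs some record of the past to do the same. *How large must that record be?*

The two extremes are familiar. A coin has no memory, and it may hit the desired number of positives with a probability of order only $M^{-1/2}$. A counter always hits it, but may use a number of states of order $M$. We determine the entire trade-off between these extremes, up to constant factors.

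The closest earlier work concerns finite-state clocks. Aldous and Shepp (1987) and Telek (2000) found the least variable absorption time of a chain with a given number of states; see Olamaei et al. (2026) for a recent treatment. Budroni et al. (2021) and Vieira and Budroni (2022) study the probability of emitting one prescribed sequence. Norris et al. (2017) proved that a hitting time of an $s$-state chain equals $t$ with probability at most $s/t$, and we adapt their double-counting argument in one step.

These results do not determine how likely a prescribed *count* can be at a prescribed time. In fact, a clock that emits its ones as regularly as it can is the wrong model for our problem. The classifier that we construct emits them in bursts.

Our contributions are:

- the exact number of states needed to attain the Dutch Draw baseline for all measures;
- a randomized classifier that attains any fixed fraction below one with $O(M^{1/3})$ states;
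- matching lower bounds for all finite-state classifiers, at every level of approximation.

Section 2 collects notation and probabilistic tools. Section 3 defines sequential classifiers and their memory requirement. The two constructions are given in Section 4, and the main result is stated and proved in Section 5. Section 6 discusses its scope and some open questions.

## 2 Preliminaries

The letters $c$ and $C$ denote positive universal constants, which may change from line to line. We write $f\asymp g$ when $cg\le f\le Cg$, and $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$.

### 2.1 The Dutch Draw baseline

A *measure* assigns a score $\mu(\hat{\mathbf Y},\mathbf Y)$ to predictions and labels in $\{0,1\}^M$. We take scores to be nonnegative, with higher scores being better. A measure is *positional-invariant* if applying the same permutation to both arguments leaves it unchanged. A classifier is *input-independent* if the distribution of its predictions does not depend on the features.

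Fix $\mathbf Y$ and a positional-invariant $\mu$. Let $D_k$ be the expected score of a uniformly random vector with exactly $k$ ones. The *Dutch Draw baseline* is $\max_kD_k$.

Suppose that an input-independent classifier predicts $\hat{\mathbf Y}$, which contains $K$ ones. Let $\pi$ be an independent uniform permutation of the test set. As in the proof of Pries et al. (2023), positional-invariance moves $\pi$ from the labels to the predictions, so that

$$
\mathbb E\,\mu(\hat{\mathbf Y},\mathbf Y_\pi)=\sum_{k=0}^M\mathbb P(K=k)\,D_k. \tag{1}
$$

We call this quantity the *performance* of the classifier.

### 2.2 Two concentration bounds

We use the following inequality of Esseen (1968). Let $Z_1,\dots,Z_L$ be independent real random variables, with independent copies $Z_1',\dots,Z_L'$. For every interval $I$ of length at most $\ell$,

$$
\mathbb P\Big(\sum_iZ_i\in I\Big)\le C\Big(\sum_i\mathbb E\min\{1,(Z_i-Z_i')^2/\ell^2\}\Big)^{-1/2}. \tag{2}
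$$

The constructions need a standard estimate in the other direction.

**Lemma 1.** *Let $X$ be binomial with an integer mean and with variance at most $v$. Let $1/2\le w\le v$ and $u=w^2/v$. Then*
$$\mathbb P(|X-\mathbb EX|\ge w)\le \exp\big(-c(\sqrt u+u)\big).$$

*Proof.* Bernstein's inequality gives the bound $2e^{-3u/8}$, which suffices for $u\ge4$.

Let $u<4$. By Chebyshev's inequality, one of the two events $0\le\pm(X-\mathbb EX)<2\sqrt v$ has probability at least $3/8$. The mean is an integer and hence a mode, so the point probabilities decrease away from it. Therefore
$$\mathbb P(|X-\mathbb EX|<w)\ge\tfrac38\min\{1,\lceil w\rceil/\lceil2\sqrt v\rceil\}\ge c\sqrt u.$$
Now use $1-x\le e^{-x}$. ∎

### 2.3 Loop variables

Let $H$ be a nonnegative square matrix of order at most $s$ whose row sums are below one, and let $x$ be one of its indices. A *loop variable* of order $s$ is a random variable $Z$ with
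$$\mathbb P(Z=t)=\frac{H^t(x,x)}{\sum_{r\ge0}H^r(x,x)},\qquad t=0,1,\dots$$
In other words, $Z$ is the length of a closed walk at $x$, drawn in proportion to the product of its entries of $H$.

#### Example of a loop variable

If $H$ has order one, then $Z$ is geometric. In general, cutting the walk at its returns to $x$ shows that $Z$ is a sum of a geometric number, possibly zero, of independent and identically distributed lengths.

#### Properties of loop variables

**Lemma 2.** *A loop variable $Z$ of order $s$ satisfies, for every integer $t\ge0$,*

$$
\mathbb P(|Z-t|<t/3)\le 1/4, \tag{3}
$$

$$
t\,\mathbb P(Z=t)\le 2s\,\mathbb P(t/2\le Z\le 3t/2). \tag{4}
$$

*Proof.* Stop the geometric sum when it first exceeds $a\ge0$. What remains is an independent copy of $Z$, so $\mathbb P(Z>2a)\ge\mathbb P(Z>a)^2$. It follows that $\mathbb P(a<Z\le2a)\le1/4$. Taking $a=2t/3$ proves (3).

For (4), let $F_j(z)$ be the total weight of the walks of length $j$ from $x$ that reach $z$ for the first time at their end. Every entry of every power of $H$ is at most one. Hence $H^r(x,z)\le\sum_{j\le t/2}F_j(z)$ for $r\le t/2$. Summing the identity $H^t(x,x)=\sum_zH^r(x,z)H^{t-r}(z,x)$ over $0\le r\le t/2$ gives
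$$\frac t2H^t(x,x)\le\sum_z\ \sum_{0\le j,r\le t/2}F_j(z)H^{t-r}(z,x).$$
For fixed $z$, the inner sum counts distinct closed walks at $x$, all with length in $[t/2,3t/2]$. There are at most $s$ choices of $z$. ∎

## 3 Essential conditions

We now specify which classifiers are allowed and what they must achieve.

### 3.1 Sequential classifier

A *sequential classifier with $s$ states* consists of an initial distribution on $\{1,\dots,s\}$ and two nonnegative $s\times s$ matrices $Q_0,Q_1$ whose sum is stochastic. In state $x$, it predicts label $i$ and moves to state $y$ with probability $Q_i(x,y)$. Such a classifier is input-independent. We let it run indefinitely, and write $K_t$ for the number of ones among its first $t$ predictions.

The matrices may be tuned to $M$, the measure and the labels. They do not change during the run, so any clock must be stored in the state.

#### Examples of sequential classifiers

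The classifiers with one state are the biased coins. A path through $k$ states that predict one, followed by an absorbing state that predicts zero, has $K_M=k$ for all $M\ge k$.

### 3.2 Defining the memory requirement

We say that $s$ states *guarantee a fraction $\gamma$* if, for every positional-invariant measure and every $\mathbf Y\in\{0,1\}^M$, some sequential classifier with $s$ states has performance at least $\gamma$ times the Dutch Draw baseline. The *memory requirement* $s^*(M,\gamma)$ is the least such $s$.

Let $p(M,s,k)$ be the maximum of $\mathbb P(K_M=k)$ over all sequential classifiers with $s$ states. The maximum exists by compactness.

**Lemma 3.** *A fraction $\gamma$ is guaranteed by $s$ states if and only if $p(M,s,k)\ge\gamma$ for all $0\le k\le M$.*

*Proof.* For sufficiency, aim for a count $k$ that maximizes $D_k$, and discard the other terms of (1). For necessity, take labels with $k$ ones and the exact-match measure $\mathbf 1\{\hat{\mathbf Y}=\mathbf Y\}$. Then $D_k>0$ and all other $D_j$ vanish. ∎

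The same quantity governs additive losses. Over all measures with values in $[0,1]$, the largest unavoidable loss is $1-\min_kp(M,s,k)$. It is attained by the indicator that the predictions and the labels contain equally many ones.

## 4 Two sequential classifiers

### 4.1 Cycle classifier

A *cycle classifier* is deterministic. It runs once through an initial path of states and then repeats a cycle forever.

**Proposition 4.** *We have $p(M,s,k)=1$ for all $0\le k\le M$ if and only if $M<s(s+1)$.*

*Proof.* First let $M\ge s(s+1)$, and suppose that some classifier has $K_M=s$ with probability one. Select an initial state of positive probability, and one transition of positive probability from each state. This yields a cycle classifier with $K_M=s$. If its cycle contains no one, then $K_M\le s-1$. Otherwise, each successive block of $s$ predictions contains a one, so $K_M\ge\lfloor M/s\rfloor\ge s+1$. Both cases are contradictions.

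Now let $M<s(s+1)$. The case $M\le s$ is immediate, so assume that $R=M-s$ satisfies $0<R<s^2$.

For a reduced fraction $a/b\in[0,1]$ with $b\le s$, use a cycle of length $b$ with $a$ ones, preceded by a path of length $s-b$. The cycle runs for $R+b$ steps. Averaged over its rotations, it contributes $a+Ra/b$ ones, and consecutive rotations differ by at most one. The path can contribute any number from $0$ to $s-b$. Thus every integer in
$$I_{a/b}=\big[\,a+\lfloor Ra/b\rfloor,\ \ a+\lceil Ra/b\rceil+s-b\,\big]$$
is attainable.

We have $0\in I_{0/1}$ and $M\in I_{1/1}$. It therefore suffices to show that consecutive fractions $a/b<a'/b'$ leave no gap. By the classical properties of Farey sequences (Hardy and Wright, 1979, Chapter III), $a'b-ab'=1$ and $b+b'\ge s+1$. The left end of $I_{a'/b'}$ exceeds the right end of $I_{a/b}$ by at most
$$\frac R{bb'}-(s-b+a-a').$$
This is less than $2$, as required, provided that

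$$
bb'(s+2-b+a-a')\ge s^2. \tag{5}
$$

Replacing the pair by $(b'-a')/b'<(b-a)/b$ leaves (5) unchanged, so we may assume $b\ge b'$. Put $e=s-b$. Using $a'\ge1$ and $b'\ge e+1$, the left side of (5) equals
$$
\begin{aligned}
b\big[b'(e+2)+a'(b-b')-1\big]&\ge b\big[(e+1)^2+b-1\big]\\
&=b^2+2be+be^2\ \ge\ s^2. \qquad ∎
\end{aligned}
$$

### 4.2 Burst classifier

Choose a burst size $b\le k$ and write $k=jb+r$ with $0\le r<b$. A *burst classifier* first predicts $r$ ones. It then alternates between a *burst* of $b$ ones and a *pause* consisting of a random number of zeros. It has $K_M=k$ whenever

$$
\text{total length of the first }j-1\text{ pauses}\ \le\ M-k\ \le\ \text{total length of the first }j\text{ pauses}. \tag{6}
$$

The classifier never counts its bursts. It only needs the test set to end during the right pause.

**Proposition 5.** *Let $M\ge s^2$ and $\eta=s^3/M$. For every $0\le k\le M$,*
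$$p(M,s,k)\ge1-\exp\big(-c(\sqrt\eta+\eta)\big).$$

*Proof.* By exchanging the labels, assume $k\le M/2$. Counts below $s$ can be produced exactly, so also assume $k\ge s$. In each case below we apply Lemma 1 with $u\ge c\eta$.

If $s\le2$, use a coin with bias $k/M$, and take $w=1/2$ and $v=k$. Otherwise put $n=\lfloor s/3\rfloor$. The initial ones, the burst and the pause will each use at most $n$ states.

*Case 1: $k\le64M/n$.* Take $b=n$. The pause passes through $n$ states. Each of them predicts zero, advances with probability $q$, and otherwise stays where it is. The number $X$ of advances during the first $M-k$ zeros is binomial with parameters $M-k$ and $q$. Condition (6) holds if $(j-1)n\le X<jn$.

Choose $q$ so that $\mathbb EX=(j-1)n+\lfloor n/2\rfloor$, which is possible because $jn\le k\le M-k$. Lemma 1 applies with $w=n/2$ and $v=k$. It gives $u=n^2/(4k)\ge c\eta$.

*Case 2: $k>64M/n$.* Here $n>128$. Take $b=\lfloor nk/(4M)\rfloor$. Then $nk/(5M)\le b\le n$, and consequently $3M/n\le j-1<j\le5M/n$. Put
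$$w=\lfloor n/40\rfloor,\qquad \tau=\frac{M-k-w}{j-1}.$$
Since $0.49M\le M-k-w\le M$, we have $0.098n\le\tau\le n/3$. In particular, $\lfloor\tau\rfloor\ge2w$.

Let each pause have length $\lfloor\tau\rfloor$ or $\lfloor\tau\rfloor+1$, with mean $\tau$. This takes at most $n$ states. The total length of the first $j-1$ pauses is an integer plus a binomial variable. Its mean is the integer $M-k-w$, and its variance is at most $v=2M/n$. If it deviates from its mean by less than $w$, then (6) holds. Finally, $w\le v$ and $u=w^2/v\ge c\eta$. ∎

The coin and the construction in Case 1 work for all $s\le k\le M/2$. Hence we also have

$$
p(M,s,k)\ge c\min\{1,s/\sqrt k\}\qquad(1\le k\le M/2). \tag{7}
$$

## 5 Theorem and proof

Together, the two classifiers of Section 4 are optimal up to a constant factor in the number of states.

**Theorem 6 (Main result).** *For every $M\ge1$,*

$$
s^*(M,1)=\min\{s: s(s+1)>M\}. \tag{8}
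$$

*Moreover, uniformly in $M\ge1$ and $\varepsilon,\gamma\in(0,1/2]$,*

$$
s^*(M,1-\varepsilon)\asymp\min\Big\{\sqrt M,\ \big(M\log(1/\varepsilon)\big)^{1/3}\Big\}, \tag{9}
$$

$$
s^*(M,\gamma)\asymp1+(\gamma^2M)^{1/3}. \tag{10}
$$

The lower bounds follow from the next theorem. It allows periodic, reducible and arbitrarily slowly mixing chains. By (7), its first inequality is sharp up to the constant whenever $k\ge s^2$.

**Theorem 7.** *Let $k\ge1$ and $2sk\le M$. Every sequential classifier with $s$ states satisfies*

$$
\mathbb P(K_M=k)\le Cs/\sqrt k. \tag{11}
$$

*If in addition $k\ge6000s$, then*

$$
\mathbb P(K_M\ne k)\ge c\exp(-Cs^2/k). \tag{12}
$$

The idea is as follows. A classifier that predicts so few ones must spend much of its time in loops of zeros. Suppose that there are $L$ places at which such loops can occur. The time of the $k$-th one is then uncertain on a scale of at least $M/\sqrt L$. On the other hand, having only $s$ states limits the pause after the $k$-th one to about $sM/L$. The ratio of these two scales is $s/\sqrt L\le s/\sqrt k$.

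### 5.1 Sums of loop variables

In this subsection, $Z_1,\dots,Z_L$ are independent loop variables of order $s$, their sum is $S$, and $L\le M$.

**Lemma 8.** *Let $\lambda=\lceil sM/L\rceil$. If $I\subseteq[M/4,M]$ consists of at most $\lambda$ consecutive integers, then $\mathbb P(S\in I)\le Cs/\sqrt L$.*

*Proof.* For $\ell>0$, put $V_\ell=\sum_i\min\{1,Z_i^2/\ell^2\}$. We first show that every interval $I'$ of length at most $\ell$ satisfies

$$
\mathbb P(S\in I',\ V_\ell\ge h)\le C/\sqrt h\qquad(h>0). \tag{13}
$$

By (3), the sum on the right of (2) is at least $\mathbb EV_\ell/12$. This proves (13) when $\mathbb EV_\ell\ge h/2$. Otherwise $\operatorname{Var}V_\ell\le\mathbb EV_\ell<h/2$, and Chebyshev's inequality gives $\mathbb P(V_\ell\ge h)\le\min\{1,2/h\}$. So (13) holds in both cases.

Call $Z_i$ *short* if $Z_i<\lambda$, *medium* if $\lambda\le Z_i<s\lambda$, and *long* otherwise. When $S\in I$, the variables in one of these classes add up to at least $M/12$. Note that $\lambda\le2sM/L$.

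If this is the short class, the Cauchy–Schwarz inequality gives
$$V_\lambda\ge\frac{(M/12)^2}{L\lambda^2}\ge\frac L{576s^2}.$$
If it is the medium class, then $V_\lambda\ge M/(12s\lambda)\ge L/(24s^2)$. By (13), these two cases contribute at most $Cs/\sqrt L$.

By Markov's inequality, the long class contributes at most

$$
\frac{12}M\sum_\ell\sum_i\mathbb E\big[Z_i;\ \ell\le Z_i<2\ell,\ S\in I\big], \tag{14}
$$

where $\ell$ runs over the numbers $s\lambda,2s\lambda,4s\lambda,\dots$ that do not exceed $M$.

Fix $\ell$ and $i$, and condition on all variables except $Z_i$. At most $\lambda$ values $t\in[\ell,2\ell)$ of $Z_i$ lead to $S\in I$. By (4), each satisfies
$$t\,\mathbb P(Z_i=t)\le2s\,\mathbb P(\ell/2\le Z_i\le3\ell).$$
If there is at least one such $t$, then every value of $Z_i$ in $[\ell/2,3\ell]$ puts $S$ in the interval $I_\ell=I+[-2\ell,2\ell]$. Writing $J_\ell=\#\{i:Z_i\ge\ell/2\}$, we obtain
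$$\sum_i\mathbb E\big[Z_i;\ \ell\le Z_i<2\ell,\ S\in I\big]\le2s\lambda\,\mathbb E[J_\ell;\ S\in I_\ell].$$

The length of $I_\ell$ is at most $5\ell$, and $V_{5\ell}\ge J_\ell/100$. Also, $S\in I_\ell$ implies $S\le3M$ and hence $J_\ell\le6M/\ell$. Thus (13) yields
$$\mathbb E[J_\ell;\ S\in I_\ell]=\sum_{1\le h\le6M/\ell}\mathbb P(J_\ell\ge h,\ S\in I_\ell)\le C\sqrt{M/\ell}.$$
Summing this geometric series over $\ell$ bounds (14) by $C\sqrt{s\lambda/M}\le Cs/\sqrt L$. ∎

The next lemma uses the familiar grouping argument for sums with random signs; compare Montgomery-Smith (1990).

**Lemma 9.** *Suppose that $\mathbb P(S\ge M/4)\ge1/2$, and let $S'$ be an independent copy of $S$. For every integer $1\le m\le L$,*
$$\mathbb P\Big(S-S'\ge\frac M{68}\sqrt{m/L}\Big)\ge\frac14\Big(\frac3{32}\Big)^m.$$

*Proof.* Write $S-S'=\sum_id_i$ with $d_i=Z_i-Z_i'$. Given $Z_1,\dots,Z_L$, inequality (3) shows that $\sum_iZ_i\mathbf 1\{|d_i|<Z_i/3\}$ has mean at most $S/4$. It is therefore at most $S/2$ with conditional probability at least $1/2$, and in that case $\sum_i|d_i|\ge S/6$. Hence
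$$\mathbb P\Big(\sum_i|d_i|\ge M/24\Big)\ge\frac14.$$

Now condition on all $|d_i|$. The signs of the nonzero $d_i$ are independent and uniform. Split the indices into $m$ groups of size at most $2L/m$. If the sum over a group has variance $v$, its fourth moment is at most $3v^2$. By the Paley–Zygmund inequality and symmetry, this sum is at least $\sqrt v/2$ with probability at least $3/32$. Moreover,
$$\sqrt v\ge\sqrt{m/(2L)}\sum_{i\text{ in the group}}|d_i|.$$
Requiring this event in all $m$ groups proves the lemma, since $48\sqrt2<68$. ∎

### 5.2 Skeletons

Fix a classifier and integers $k\ge1$ and $M\ge2sk$. Put $\rho=1-1/M$, so that $\rho^M\ge1/4$.

A *prefix* is a finite trajectory of states and predictions that stops at its $k$-th one. If it has $T$ steps, its *weight* is its probability multiplied by $\rho^T$.

A prefix consists of $k$ stretches, each made up of zero or more zeros followed by a single one. We decompose each stretch by loop erasure (see Lawler and Limic, 2010, Chapter 9). Let $x_1$ be its first state. Remove the closed walk that ends at the last visit to $x_1$ before the final step of the stretch. The next step is either that final step, or predicts zero and enters a state $x_2\ne x_1$. In the latter case, repeat the procedure at $x_2$, and so on. The states $x_1,x_2,\dots$ of a stretch are distinct, and the loop removed at $x_j$ avoids $x_1,\dots,x_{j-1}$.

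The steps that remain in all stretches form the *skeleton* $\sigma$. Its length $L=L_\sigma$ satisfies
$$k\le L\le sk\le M/2.$$
Let $W_\sigma$ be the total weight of the prefixes with skeleton $\sigma$. Different prefixes are disjoint events, so $\sum_\sigma W_\sigma\le1$. We discard skeletons of weight zero, and let $\mathbb P_\sigma$ denote the normalized weight on the prefixes with skeleton $\sigma$.

Each such prefix arises in exactly one way by inserting an admissible loop of zeros before each step of $\sigma$, and weights multiply. Thus, under $\mathbb P_\sigma$,
$$T=L+S,$$
where $S$ is a sum of $L$ independent loop variables of order $s$. Their matrices are principal submatrices of $\rho Q_0$.

It remains to describe the pause after the prefix. Let $q_\sigma(u)$ be the probability that the classifier, started in the last state of $\sigma$, makes only zero predictions in its first $u$ steps. Set $q_\sigma(u)=0$ for $u<0$, and put
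$$g_\sigma(u)=\rho^uq_\sigma(u),\qquad G_\sigma=\sum_{u\ge0}g_\sigma(u).$$

The following lemma says that a long skeleton and a long final pause rarely occur together.

**Lemma 10.** *We have $\sum_\sigma W_\sigma L_\sigma G_\sigma\le sM$.*

*Proof.* Let $\zeta$ be an independent time with $\mathbb P(\zeta=t)=\rho^t/M$ for $t\ge0$. Then $W_\sigma G_\sigma/M$ is the probability that $K_\zeta=k$ and the prefix has skeleton $\sigma$.

Let $A_{x,i}$ be the event that, at some time $t\le\zeta$, the classifier is in state $x$ with $K_t=i$. If $K_\zeta=k$ and the skeleton is $\sigma$, then at least $L_\sigma$ of these events occur.

Apply the strong Markov property at the first such time. Since $\zeta$ is memoryless,
$$\mathbb P(A_{x,i},\ K_\zeta=k)\le\mathbb P_x(K_\zeta=k-i),$$
where $\mathbb P_x$ refers to the classifier started in $x$. The right side sums to at most one over $i$. Summing over the $s$ states proves the lemma. ∎

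### 5.3 Proof of Theorem 7

Write $U=M-T$.

*Proof of (11).* Summing over all prefixes gives
$$\mathbb P(K_M=k)=\rho^{-M}\sum_\sigma W_\sigma\,\mathbb E_\sigma g_\sigma(U).$$

Fix $\sigma$. The function $g_\sigma$ is nonincreasing on the nonnegative integers. Hence $g_\sigma(U)\le4G_\sigma/M$ when $U>M/4$.

When $0\le U\le M/4$, we have $S=M-L-U\in[M/4,M]$. Divide this range of $U$ into blocks of $\lambda=\lceil sM/L\rceil$ integers, and apply Lemma 8 to each block. Since $\sum_{j\ge0}g_\sigma(j\lambda)\le1+G_\sigma/\lambda$ and $L\ge k$, we get
$$
\mathbb E_\sigma g_\sigma(U)\le\frac{4G_\sigma}M+\frac{Cs}{\sqrt L}\Big(1+\frac{G_\sigma}\lambda\Big)\le\frac C{\sqrt k}\Big(s+\frac{LG_\sigma}M\Big).
$$
Multiplying by $W_\sigma$, summing, and using Lemma 10 proves (11).

*Proof of (12).* Let $\delta=\mathbb P(K_M\ne k)$. We may assume that $\delta\le1/100$. Then
$$\sum_\sigma W_\sigma\ge(1-\delta)\rho^M>1/5.$$
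The weight of a prefix is at most its probability, so also
$$\sum_\sigma W_\sigma\,\mathbb E_\sigma[1-q_\sigma(U)]\le\delta.$$
By Markov's inequality and Lemma 10, each of the conditions
$$L_\sigma G_\sigma\le10sM,\qquad\mathbb E_\sigma[1-q_\sigma(U)]\le10\delta$$
fails on skeletons of total weight at most $1/10$. We can therefore fix a skeleton that satisfies both.

With $\mathbb P_\sigma$-probability at least $1-20\delta$, we have $q_\sigma(U)\ge1/2$. On this event $0\le U\le M$, and $g_\sigma(u)\ge1/8$ for $0\le u\le U$. Consequently,
$$0\le U\le8G_\sigma\le80sM/L\le M/4.$$
It follows that $\mathbb P_\sigma(S\ge M/4)\ge1/2$. It also follows that two independent copies of $S$ differ by more than $80sM/L$ with probability at most $40\delta$.

Apply Lemma 9 with $m=\lceil(6000s)^2/L\rceil$. This is at most $L$, because $L\ge k\ge6000s$. As $6000/68>80$, we obtain
$$40\delta\ge\frac14\Big(\frac3{32}\Big)^m\ge c\exp(-Cs^2/k).\qquad ∎$$

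### 5.4 Proof of the main result

We use Lemma 3 throughout. Equation (8) is Proposition 4.

*Upper bounds.* Equation (8) gives the bound $C\sqrt M$ for every fraction. If $M<s^2$, then $s$ states guarantee the full baseline. Otherwise, by Proposition 5, they guarantee $1-\exp(-c(\sqrt\eta+\eta))$, where $\eta=s^3/M$. This is at least $1-\varepsilon$ when $\eta\ge C\log(1/\varepsilon)$. It is at least $1-e^{-2\gamma}\ge\gamma$ when $\eta\ge C\gamma^2$. These are the upper bounds in (9) and (10).

*Lower bounds.* Suppose that $s$ states guarantee the fraction in question. If $M<12000s^2$, then $s\ge c\sqrt M$, and both lower bounds hold. Otherwise, take
$$k=\lfloor M/(2s)\rfloor\ge\max\{6000s,\ M/(4s)\}.$$
For a guaranteed fraction $\gamma$, inequality (11) gives $\gamma\le C\sqrt\eta$. Together with $s\ge1$, this proves (10).

For a guaranteed fraction $1-\varepsilon\ge1/2$, the same inequality gives $\eta\ge c$. Then (12) gives $\log(1/\varepsilon)\le C+C\eta\le C'\eta$ for a universal $C'$. This proves (9). ∎

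## 6 Discussion and conclusion

We have measured the advantage of simultaneous prediction in units of memory. Removing it completely takes about $\sqrt M$ states, or half as many bits as a sample counter. For a million samples, exactly 1000 states are needed. Keeping any fixed fraction of the baseline strictly between zero and one takes $\frac13\log_2M+O(1)$ bits. Randomization is essential for this saving, since a deterministic classifier either hits the desired count or misses it with certainty.

Two points about the scope deserve attention. First, the memory requirement covers all positional-invariant measures, as does the optimality theorem of Pries et al. (2023). Particular measures can be much easier. For accuracy and the $F_\beta$ score, an optimal Dutch Draw is constant (van de Bijl et al., 2022), so one state suffices. The hard cases are those in which the count must be exact. Examples are the exact-match measure, and precision under a quota where any other number of positive predictions scores zero.

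Second, we charge for states but not for the precision of the transition probabilities, which may depend on $M$. The lower bounds hold despite this freedom. Each of the randomized constructions uses only one biased coin.

Several questions remain open. We have not determined the leading constants in (9) and (10). Equations (7) and (11) give the order of $p(M,s,k)$ for each $1\le k\le M/(2s)$, but not for every larger count. Arithmetic must play a role there, since two states already produce $k=\lfloor M/2\rfloor$ exactly. Finally, a multiclass Dutch Draw has to meet several counts at once, and we do not know whether the exponent $1/3$ survives.

## References

Aldous, D. and Shepp, L. (1987). The least variable phase type distribution is Erlang. *Stochastic Models*, 3, 467–473.

Budroni, C., Vitagliano, G. and Woods, M. P. (2021). Ticking-clock performance enhanced by nonclassical temporal correlations. *Physical Review Research*, 3, 033051.

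Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9, 290–308.

Hardy, G. H. and Wright, E. M. (1979). *An Introduction to the Theory of Numbers*, 5th edition. Oxford University Press.

Lawler, G. F. and Limic, V. (2010). *Random Walk: A Modern Introduction*. Cambridge University Press.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109, 517–522.

Norris, J., Peres, Y. and Zhai, A. (2017). Surprise probabilities in Markov chains. *Combinatorics, Probability and Computing*, 26, 603–627.

Olamaei, B., Meier, F., Budroni, C., Bakhshinezhad, P. and Vitagliano, G. (2026). Least variable quantum counting processes. arXiv:2608.26240.

Pries, J., van de Bijl, E., Klein, J., Bhulai, S. and van der Mei, R. (2023). The optimal input-independent baseline for binary classification: The Dutch Draw. arXiv:2301.03318.

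Telek, M. (2000). Minimal coefficient of variation of discrete phase type distributions. In *Proceedings of the Third International Conference on Matrix-Analytic Methods in Stochastic Models*.

van de Bijl, E., Klein, J., Pries, J., Bhulai, S., Hoogendoorn, M. and van der Mei, R. (2022). The Dutch Draw: Constructing a universal baseline for binary prediction models. arXiv:2203.13084.

Vieira, L. B. and Budroni, C. (2022). Temporal correlations in the simplest measurement sequences. *Quantum*, 6, 623.
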